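# The Minimax Regret under a Self-Bounding Constraint, for Every Gap Vector and Every Rate of Free Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the regret bound of Masoudian and Seldin (2021) for adversarial regimes with a $(\Delta,C,T)$ self-bounding constraint can be improved, both with bandit feedback and when each loss is also revealed for free with probability $\rho$. For gaps $\Delta_1\le\dots\le\Delta_{K-1}\le 1/4$, put $\tilde\Delta_i=\max\{\Delta_i,M/T\}$ and
$$H(M)=\sum_{i=1}^{K-1}\frac1{\tilde\Delta_i}\log\left(1+\min\left\{\frac{T\tilde\Delta_i}{M},\frac1{\rho i}\right\}\right).$$
We show that the minimax regret is $\Theta\big(\min\{T,\,R_0+\sqrt{CH(C)}\}\big)$, where $R_0$ solves $R_0=H(R_0)$ and the constants are universal. The lower bound applies to learners that know all the parameters. It is attained by an extension of Tsallis-INF that knows none of $\Delta$, $C$ and $T$. With bandit feedback, the Masoudian–Seldin bound is optimal for equal gaps and can be loose by a factor of order $\sqrt K$ for unequal ones. Any $\rho>0$ makes the regret bounded in $T$ for fixed $C$.

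## 1 Introduction

Best-of-both-worlds bandit algorithms (Bubeck and Slivkins, 2012) aim for logarithmic regret on stochastic losses and square-root regret on adversarial ones. Zimmert and Seldin (2021) proved that Tsallis-INF achieves both. They also introduced the *adversarial regime with a self-bounding constraint*, which connects the two cases and contains stochastic bandits with adversarial corruptions (Lykouris et al., 2018). Masoudian and Seldin (2021) refined the analysis in this regime. With $S=\sum_{i\ge1}1/\Delta_i$ and $\log_+x=\max\{1,\log x\}$, the leading terms of their bound are
$$S\log_+\frac{(K-1)T}{S^2}+\sqrt{CS\log_+\frac{(K-1)T}{CS}}.\tag{1}$$
Bounds of this form have since become a target in other feedback models (Tsuchiya and Ito, 2024). We ask whether the logarithms in (1) are the right ones, and how much additional feedback is needed to reduce them.

For bandits with equal gaps $\delta$, Ito (2021) proved a lower bound of order $K/\delta+\sqrt{CK/\delta}$. He conjectured that the missing logarithm is necessary for consistent policies. With full information he obtained the rate $(\log K)/\delta+\sqrt{C(\log K)/\delta}$, extending the stochastic result of Mourtada and Gaïffas (2019). This rate does not depend on $T$.

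Between these feedback models, Degenne et al. (2018) showed that rare free observations already give bounded regret on i.i.d. losses. For observations arriving with frequency $\varepsilon$, they obtained regret $\sum_i\log(1/\varepsilon)/\Delta_i$ up to constants and iterated logarithms, and a lower bound for a restricted class of algorithms. Random side observations of adversarial losses were studied by Alon et al. (2017). Worst-case rates interpolating between bandits and experts are known for feedback graphs (Eldowa et al., 2023; Chen et al., 2024). The best-of-both-worlds bounds for graphs of Ito et al. (2022) and Dann et al. (2023) grow with $T$.

Our contributions are as follows; see also Table 1.

1. We prove a lower bound for every gap vector, every $C$ and $T$, and every rate $\rho\in[0,1]$ of free observations. It makes no assumption on the algorithm.
2. We give an anytime algorithm that matches it within a universal constant.
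3. For $\rho>0$ and large $T$, the minimax regret is of order $H_\rho+\sqrt{CH_\rho}$, where
$$H_\rho=\sum_{i\ge1}\frac1{\Delta_i}\log\Big(1+\frac1{\rho i}\Big).$$
The cost of an arm therefore depends on its rank as well as its gap.
4. For $\rho=0$, we identify (1) as the result of applying Jensen's inequality to the optimal rate.

| Feedback | Earlier upper bound | Earlier lower bound | This paper (both bounds) |
|---|---|---|---|
| Bandit | $\sqrt{CS\log_+\frac{KT}{CS}}$ | $\sqrt{CK/\delta}$, equal gaps | $\sqrt{C\sum_i\frac1{\Delta_i}\log(1+\frac{T\Delta_i}C)}$ |
| Rate $\rho$, large $T$ | the bandit bound | the full-information bound | $\sqrt{C\sum_i\frac1{\Delta_i}\log(1+\frac1{\rho i})}$ |
| Full, large $T$ | $\sqrt{C(\log K)/\Delta_1}$ | the same, equal gaps | $\sqrt{C\sum_i\frac1{i\Delta_i}}$ |

*Table 1: The term depending on $C$, compared with Masoudian and Seldin (2021) and Ito (2021).*

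## 2 Problem Setting

There are $K\ge2$ arms, numbered $0,\dots,K-1$. In round $t$ the adversary draws $\ell_t\in[0,1]^K$ and the learner draws $I_t$ from a distribution $w_t$. The two draws are independent given the past. The adversary may use everything that happened before round $t$.

A set of arms $O_t$ is then drawn from a fixed distribution, independently of the past and of $(\ell_t,I_t)$. The learner sees $O_t$ and the losses of the arms in $O_t\cup\{I_t\}$. We assume only that $\mathbb P(i\in O_t)=\rho$ for every $i$. Thus $\rho=0$ is bandit feedback and $\rho=1$ is full information. The pseudo-regret is
$$\overline{Reg}_T=\max_i\ \mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}).$$

Fix $0=\Delta_0<\Delta_1\le\dots\le\Delta_{K-1}\le1$ and $C\ge0$. An adversary satisfies the *$(\Delta,C,T)$ self-bounding constraint* if there is a permutation $\pi$ of the arms such that, for every algorithm,
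$$\overline{Reg}_T\ge\mathbb E\sum_{t=1}^T\Delta_{\pi(I_t)}-C.\tag{2}$$
We call $\pi(j)$ the rank of arm $j$. The minimax regret $V$ is the infimum over algorithms of the supremum of $\overline{Reg}_T$ over these adversaries. The algorithm may depend on $\Delta$, $C$, $T$ and the law of $O_t$, but it does not know $\pi$.

**Additional notation.** $N_i(t)$ counts the plays of arm $i$ in the first $t$ rounds. We write $\asymp$ for equality up to universal constant factors and set $1/0=\infty$.

## 3 Background: Tsallis-INF and an Extension

Tsallis-INF plays each arm with probability proportional to the inverse square of its shifted cumulative loss estimate. Its guarantee is the following.

**Theorem 1 (Masoudian and Seldin, 2021).** *With bandit feedback and under (2), the pseudo-regret of Tsallis-INF is at most a universal constant times the sum of (1) and $K\log T$.*

The proof starts from a bound of order $\sum_t\sum_{i\ne i^*}\sqrt{\mathbb E[w_{t,i}]/t}$, where $i^*$ is the arm of rank zero. It maximizes this sum using both (2) and the fact that $w_t$ is a distribution. Our upper bound follows this plan.

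To exploit free observations, we replace the inverse square by
$$W(x)=\frac{\rho}{e^{\rho x^2}-1},\qquad x>0,$$
read as $x^{-2}$ when $\rho=0$. Its inverse is $W^{-1}(w)=\sqrt{\log(1+\rho/w)/\rho}$. The role of $\sqrt w$ is taken by $\phi(w)=w\,W^{-1}(w)$.

> **Algorithm 1.** Set $\hat L_0=0$. For $t=1,2,\dots$:
> 1. Let $\eta_t=1/(16\sqrt t)$ and $w_{t,i}=W\big(\eta_t(\hat L_{t-1,i}-\mu_t)\big)$, where $\mu_t<\min_i\hat L_{t-1,i}$ makes the weights sum to one.
> 2. Play $I_t\sim w_t$.
> 3. Let $o_{t,i}=w_{t,i}+\rho(1-w_{t,i})$ and $\hat\ell_{t,i}=\ell_{t,i}\mathbb 1(i\in O_t\cup\{I_t\})/o_{t,i}$.
> 4. Set $\hat L_t=\hat L_{t-1}+\hat\ell_t$.

At $\rho=0$ this is Tsallis-INF with importance-weighted estimates and a smaller learning rate. At $\rho=1$ its regularizer is of the root-logarithmic type used by Negrea et al. (2021). The estimator is the usual one for side observations (Alon et al., 2017).

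## 4 Main Results

For $M>0$, define
$$s_i=\max\Big\{\frac{T\Delta_i}M,1\Big\},\qquad \kappa_i=\log\Big(1+\min\Big\{s_i,\frac1{\rho i}\Big\}\Big),\qquad H(M)=\sum_{i=1}^{K-1}\frac{\kappa_i}{\max\{\Delta_i,M/T\}}.$$
The function $H$ is positive, continuous and non-increasing, so it has a unique fixed point $R_0$. The product $MH(M)=T\sum_i\kappa_i/s_i$ is non-decreasing, because $\kappa_i/s_i$ is non-increasing in $s_i$. Set
$$M_*=\max\{C,R_0\},\qquad R=\sqrt{M_*H(M_*)}=\max\big\{R_0,\sqrt{CH(C)}\big\},$$
where $CH(C)$ is read as zero at $C=0$. Note that $H(M_*)\le R\le M_*$.

### 4.1 Matching lower and upper bounds

**Theorem 2.** *There is a universal $c>0$ such that, for all $K\ge2$, $T\ge1$, $C\ge0$, $\rho\in[0,1]$ and all $\Delta$ with $\Delta_{K-1}\le1/4$,*
$$V\ge c\min\{T,R\}.$$

**Theorem 3.** *For every adversary, horizon $T$ and arm $i^*$, Algorithm 1 satisfies*
$$\overline{Reg}_T\le34\sum_{t=1}^T\sum_{i\ne i^*}\frac{\mathbb E[\phi(w_{t,i})]}{\sqrt t}.\tag{3}$$
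*If (2) holds, then $\overline{Reg}_T\le c'\min\{T,R\}$ for a universal $c'$.*

Theorem 2 is proved in Section 5 and Theorem 3 in Appendix B. Together they give $V\asymp\min\{T,R\}$.

### 4.2 Consequences

Throughout this subsection all gaps are at most $1/4$.

**Bandit feedback.** For $\rho=0$,
$$H(M)\asymp\sum_{i\ge1}\frac1{\Delta_i}\log\Big(1+\frac{T\Delta_i}M\Big)\le S\log\Big(1+\frac{(K-1)T}{MS}\Big).$$
The inequality is Jensen's, with weights $1/(S\Delta_i)$. Substituting $M=S$ and $M=C$ on the right gives the two logarithms in (1).

This step can lose a polynomial factor. Take $C=0$, $T\ge K^4$, $\Delta_1=1/\sqrt{KT}$ and all other gaps equal to $1/4$. Then $R_0\le\max\{\sqrt T,H(\sqrt T)\}=O(\sqrt T)$, whereas (1) is at least $\sqrt{KT}$. In the special case $\rho=C=0$, closely related finite-time bounds for i.i.d. Gaussian arms are due to Lattimore (2018).

**Equal gaps.** Suppose all gaps equal $\delta$, with $\rho K\le1$, $T\delta^2\ge K$ and $C\le T\delta$. For $M\le T\delta$ we have $H(M)\asymp\frac K\delta\log_+\min\{\frac{T\delta}M,\frac1{\rho K}\}$, since the average of $\log\frac{K-1}i$ over $i$ is at most one. Hence
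$$V\asymp\frac K\delta\log_+\min\Big\{\frac{T\delta^2}K,\frac1{\rho K}\Big\}+\sqrt{\frac{CK}\delta\log_+\min\Big\{\frac{T\delta}C,\frac1{\rho K}\Big\}}.$$
At $\rho=0$ this is (1), so neither logarithm can be improved. In the self-bounding regime, this supplies the logarithm missing from Ito's lower bound without assuming consistency. Free observations cap both logarithms at $\log_+\frac1{\rho K}$.

**Bounded regret.** For $\rho>0$ we always have $H(M)\le H_\rho$, with equality if $T\ge M/(\rho\Delta_1)$. Algorithm 1 therefore has regret $O(H_\rho+\sqrt{CH_\rho})$ at every horizon. This is optimal once $T\ge\max\{C,H_\rho\}/(\rho\Delta_1)$.

With full information, $H_1\asymp\sum_i1/(i\Delta_i)$. For $\Delta_i=i/(4K)$, this is smaller than $(\log K)/\Delta_1$ by a factor of order $\log K$.

**Unconstrained adversaries.** Every adversary satisfies (2) with $C=2T$. The theorems then give the rate $\min\{T,\sqrt{T\log(1+\rho K)/\rho}\}$, read as $\min\{T,\sqrt{KT}\}$ at $\rho=0$.

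## 5 Proofs

### 5.1 Overview of the Key Ideas Behind the Proof of Theorem 2

Like Ito (2021), we shrink the gaps by a factor $\lambda$ during an initial period. Constraint (2) then limits the expected regret in that period, for every algorithm. There are two difficulties.

**(a) Obtaining the logarithm.** The change-of-measure argument of Lai and Robbins (1985) uses an alternative under which the learner is rarely misled, but suffers for a long time when it is. A fixed cap on regret would rule out this event. We instead make the cap proportional to the likelihood ratio. Its expectation is the same for all algorithms, yet it is large on the histories that mislead the learner.

**(b) Adding the costs of arms with rank far above $1/\rho$.** Free observations eliminate these arms at different time scales. To add the costs of the scales, we must prevent the learner from finding one fairly good arm and playing it while waiting. We make every suboptimal arm deteriorate when it is played too often.

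### 5.2 Proof of Theorem 2

Fix an algorithm and set
$$\lambda=\frac R{M_*}\le1,\qquad r=\frac{\min\{T,R\}}{1250},\qquad\epsilon_i=\max\Big\{\lambda\Delta_i,\frac rT\Big\}\le\frac14\quad(i\ge1),$$
with $\epsilon_0=0$. It suffices to force regret of order $r$. Since $r/\lambda\le M_*$,
$$\sum_{i\ge1}\frac1{\epsilon_i}\log\Big(1+\min\Big\{\frac{T\epsilon_i}r,\frac1{\rho i}\Big\}\Big)=\frac{H(r/\lambda)}\lambda\ge\frac{H(M_*)}\lambda=R\ge1250\,r.\tag{4}$$
The first summand of $H$ gives $R_0\ge(\log2)\min\{4,T/R_0\}$, so $R\ge R_0>3/4$.

#### Enforcing the constraint

A *base environment* draws Bernoulli losses, independently across arms given the past, and has a permutation $\pi$ with the following property. Let $i^*=\pi^{-1}(0)$, and let $g_{t,j}$ be the conditional mean of $\ell_{t,j}-\ell_{t,i^*}$. Then $\epsilon_{\pi(j)}\le g_{t,j}\le1/2$ always. Write $G_t=\sum_{s\le t}g_{s,I_s}$.

**Lemma 4.** *Take a base environment and $0<\beta\le r$. Let $Z_t$ be a function of the history that is a martingale in this environment for every algorithm, with $Z_0=1$ and $Z_t\ge Z_{t-1}/3$. Let $\tau$ be the first $t\le T$ with $G_t\ge\beta Z_t$, or $T$ if there is none.*

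*Consider the adversary that follows the base environment through round $\tau$, and afterwards gives loss $0$ to $i^*$ and loss $1$ to all other arms. This adversary satisfies (2), and $\overline{Reg}_T\ge\mathbb E[G_\tau]$.*

*Proof.* We have $G_\tau\le\beta Z_{\tau-1}+\frac12\le3\beta Z_\tau+\frac12$. By optional stopping, every algorithm has $\mathbb E[G_\tau]\le3r+\frac12\le R$.

Let $D$ count the rounds after $\tau$ with $I_t\ne i^*$. Then $\overline{Reg}_T\ge\mathbb E[G_\tau+D]$, while $\sum_t\Delta_{\pi(I_t)}\le G_\tau/\lambda+D$. Therefore
$$\mathbb E\sum_t\Delta_{\pi(I_t)}-\overline{Reg}_T\le(1/\lambda-1)R=M_*-R.$$
The right side is zero if $M_*=R_0$, and at most $C$ otherwise. ∎

#### Splitting the arms

Let $U=\{i\ge1:\rho\epsilon_ir\le\sqrt{\min\{\rho i,1\}}\}$. When $\rho=0$, it contains every $i\ge1$. For $i\in U$ put
$$T_i=\min\Big\{T,\frac1{\rho\epsilon_i^2}\Big\},\qquad q_i=\frac{T_i\epsilon_i}r,\qquad L_i=1+\log q_i.$$
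The definition of $U$ gives $q_i\ge1$ and $\min\{T\epsilon_i/r,1/(\rho i)\}\le q_i^2$. The $i$-th term of (4) is thus at most $2L_i/\epsilon_i$.

For $i\notin U$ we have $1/\epsilon_i<\rho r/\sqrt{\min\{\rho i,1\}}$. The terms with $i\notin U$ and $\rho i<e^{64}$ therefore sum to at most
$$r\int_0^{e^{64}}\frac{\log(1+1/z)}{\sqrt{\min\{z,1\}}}\,dz\le r(2\log2+4+64)\le70r.$$
By (4), at least one of the following holds:
$$\text{(I)}\quad\sum_{i\in U}\frac{L_i}{\epsilon_i}\ge r,\qquad\qquad\text{(II)}\quad\sum_{i\notin U,\ \rho i\ge e^{64}}\frac1{\rho i\epsilon_i}\ge1140\,r.$$

#### Proof of the bound in case (I)

Let $P$ be the i.i.d. base environment in which arm $j$ has mean $\frac12+\epsilon_j$. Denote its process $G_t$ by $G^0_t$. Apply Lemma 4 with $Z\equiv1$ and $\beta=r$, and call the stopping time $\tau_0$. If $\mathbb E_P[G^0_{\tau_0}]\ge r/36$, we are done.

Assume the opposite. Since $G^0_{\tau_0}=\sum_j\epsilon_jN_j(\tau_0)$, condition (I) gives an $i\in U$ with
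$$\epsilon_i^2\,\mathbb E_P[N_i(\tau_0)]\le L_i/36.$$

Let $Q$ be obtained from $P$ by lowering the mean of arm $i$ to $\frac12-\epsilon_i$. Each arm $j\ne i$ now has gap $\epsilon_j+\epsilon_i$. Thus $Q$ is a base environment for the permutation that exchanges $0$ and $i$, and its process satisfies
$$G^i_t\ge\epsilon_i(t-N_i(t))\ge\epsilon_it-G^0_t.\tag{5}$$

Let $Z_t$ be the likelihood ratio $dP/dQ$ of the observations through round $t$. Each observation of arm $i$ contributes a factor in $[1/3,3]$. The formula for $Z_t$ does not involve the algorithm, so $Z_t$ meets the requirements of Lemma 4 under $Q$.

Put $n=\lceil T_i\rceil\le T$ and $\sigma=\min\{\tau_0,n\}$. One observation of arm $i$ has divergence $2\epsilon_i\log\frac{1+2\epsilon_i}{1-2\epsilon_i}\le9\epsilon_i^2$. Also $\rho n\epsilon_i^2\le17/16$. The chain rule gives
$$\mathbb E_P[\log Z_\sigma]\le9\epsilon_i^2\big(\mathbb E_P[N_i(\tau_0)]+\rho n\big)\le L_i/4+10.$$
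The negative part of $\log Z_\sigma$ has mean at most $\mathbb E_P[1/Z_\sigma]=1$. Two applications of Markov's inequality yield
$$P(\log Z_\sigma>L_i+44)\le\tfrac14,\qquad P(G^0_{\tau_0}\ge r/2)\le\tfrac1{18}.$$

With probability at least $2/3$, neither event occurs. In that case $\tau_0=T$, $\sigma=n$ and $Z_n\le e^{45}q_i$. By (5),
$$G^i_n\ge rq_i-\frac r2\ge\frac{rq_i}2\ge\beta Z_n,\qquad\text{where }\beta=\frac r{2e^{45}}.$$

Apply Lemma 4 to $Q$ with this $Z$ and $\beta$. The event $A=\{G^i_\tau\ge\beta Z_\tau\}$ is determined at time $\tau$, and we have just shown that $P(A)\ge2/3$. Consequently
$$\overline{Reg}_T\ge\mathbb E_Q[G^i_\tau]\ge\beta\,\mathbb E_Q[Z_\tau\mathbb 1_A]=\beta P(A)\ge\frac r{3e^{45}}.$$

#### Proof of the bound in case (II)

Some $i\notin U$ has $\rho i\ge1$. Hence $\rho r>4$ and $\rho T>5000$.

*Choice of scales.* Put $u_k=8^k$ and $n_k=\lceil e^{u_k}/\rho\rceil$ for $k\ge1$. For each $k\ge2$ with $n_k\le K-1$, let $\delta_k\le1/4$ be $\epsilon_{n_k}$ rounded up to a power of two. Let $J$ contain the largest $k$ for each value taken by $\delta_k$.

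The sum of $1/i$ over $n_k\le i<n_{k+1}$ is at most $8u_k$. Rounding costs a factor $2$, and restricting to $J$ costs a factor $8/7$. The sum in (II) is therefore at most $19\sum_{k\in J}u_k/(\rho\delta_k)$, which gives
$$\sum_{k\in J}\frac{u_k}{60\rho\delta_k}\ge r.$$

For $k\in J$ define
$$b_k=\Big\lfloor\min\Big\{\frac{u_k}{60\delta_k^2},\rho T\Big\}\Big\rfloor,\qquad t_k=\lfloor b_k/\rho\rfloor\le T.$$
Both numbers are at least $17$, so each floor keeps at least $17/18$ of its argument. Since $\delta_kT\ge r$, we obtain
$$\Gamma:=\sum_{k\in J}\delta_kt_k\ge r/2.\tag{6}$$

*The environments.* Set $\gamma_0=0$. For $i\ge1$, set $\gamma_i=\delta_k$ for the smallest $k\in J$ with $i\le n_k$, and $\gamma_i=1/4$ if there is no such $k$. Then $\gamma_i\ge\epsilon_i$.

Call arm $j$ *exhausted* in round $t$ if $N_j(t-1)\ge b_k$ for some $k\in J$ with $t\le t_k$. For a permutation $\pi$, let $P_\pi$ give Bernoulli losses with mean $3/4$ to exhausted arms and mean $\frac12+\gamma_{\pi(j)}$ to every other arm $j$.

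Let $B_\pi$ be the same environment, except that the arm of rank zero always has mean $1/2$. Then $B_\pi$ is a base environment. It agrees with $P_\pi$ until the arm of rank zero is first exhausted. We analyze $P_\pi$ with $\pi$ uniformly random.

*Exchanging two ranks.* Fix $k\in J$. Let $\pi'$ be obtained from $\pi$ by exchanging two ranks that are at most $n_k$. Let $\Lambda$ be the likelihood ratio $dP_\pi/dP_{\pi'}$ of the observations through round $t_k$. We claim that
$$\mathbb E_{\pi'}[\Lambda^2]\le e^{u_k/2}.\tag{7}$$

Only observations of the two exchanged arms, made while they are not exhausted, affect $\Lambda$. Each contributes a factor with conditional second moment at most $1+\frac{16}3\delta_k^2\le e^{6\delta_k^2}$. So the squared likelihood ratio, divided by $e^{6\delta_k^2}$ for each such observation, is a supermartingale. This remains true conditionally on the sequence $(O_t)$.

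There are at most $2b_k+\nu$ such observations, where $\nu$ counts the occurrences of the two arms in $O_1,\dots,O_{t_k}$. Hence $\mathbb E_{\pi'}[\Lambda^2\mid(O_t)]\le e^{6\delta_k^2(2b_k+\nu)}$. The variable $\nu$ is a sum of $t_k$ independent terms in $[0,2]$, each with mean $2\rho$. By convexity and $12\delta_k^2\le3/4$,
$$\mathbb E[e^{6\delta_k^2\nu}]\le\big(1+\rho(e^{12\delta_k^2}-1)\big)^{t_k}\le e^{18\delta_k^2b_k}.$$
Since $30\delta_k^2b_k\le u_k/2$, this proves (7).

*Good arms are rarely played.* Let $X_j=\min\{N_j(t_k)/b_k,1\}$. Let $m_i$ be the mean of $X_{\pi^{-1}(i)}$, averaged also over $\pi$. We have $\sum_im_i\le t_k/b_k\le1/\rho$, so some rank $i'\le n_k$ has $m_{i'}\le e^{-u_k}$.

For any rank $i\le n_k$, exchange $i$ and $i'$. By (7), Cauchy–Schwarz and $X_j^2\le X_j$,
$$\mathbb E_\pi[X_{\pi^{-1}(i)}]\le e^{u_k/4}\sqrt{\mathbb E_{\pi'}[X_{\pi'^{-1}(i')}]}.$$
The permutation $\pi'$ is also uniform. Averaging and using Jensen's inequality gives
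$$m_i\le e^{-u_k/4}\qquad\text{for all }i\le n_k.\tag{8}$$

Let $Y_k$ count the rounds $t\le t_k$ in which the played arm has mean below $\frac12+\delta_k$. Such an arm has rank at most $n_{k-1}$ and is not exhausted. By time $t_k$, arm $j$ has been played at most $b_kX_j$ times while not exhausted. By (8) and $u_{k-1}=u_k/8$,
$$\mathbb E[Y_k]\le(n_{k-1}+1)\,b_k\,e^{-u_k/4}\le2e^{-u_k/8}t_k\le t_k/1000.$$

*Adding the scales.* Let $G$ be the sum over all rounds of the played arm's mean minus $1/2$. The $\delta_k$ with $k\in J$ are distinct powers of two, so those not exceeding a number $g$ sum to at most $2g$. Therefore
$$G\ge\frac12\sum_{k\in J}\delta_k(t_k-Y_k).$$
Markov's inequality shows that $G\ge\Gamma/4$ with probability at least $1-1/500$.

If the arm of rank zero is exhausted through scale $k$, its variable $X$ for that scale equals one. By (8), the probability that it is ever exhausted is at most $\sum_{k\ge2}e^{-u_k/4}<1/500$. Histories on which this never happens have the same probability under $P_\pi$ and $B_\pi$, and on them $G=G_T$.

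By (6), there is thus a permutation $\pi$ with $B_\pi(G_T\ge r/8)\ge1/2$. Lemma 4, applied to $B_\pi$ with $Z\equiv1$ and $\beta=r/8$, gives $\overline{Reg}_T\ge r/16$. This completes the proof of Theorem 2. ∎

## 6 Discussion

We have characterized the minimax regret under a self-bounding constraint, uniformly in the gaps, $K$, $C$, $T$ and the rate of free observations. The upper bound comes from the constrained maximization proposed by Masoudian and Seldin (2021). The lower bound shows that this method loses only a constant factor, provided the simplex constraint is used in full.

We have not optimized the constants. The lower bound uses adaptive adversaries, as the regime permits, and we do not claim it for the smaller class of corrupted i.i.d. losses. The upper bound does cover that class. Natural next questions concern an unknown $\rho$, arm-dependent observation rates, and learners that choose which free observation to take.

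## References

- N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.
- S. Bubeck, A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
- H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. *ICML*, 2024.
- C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. *COLT*, 2023.
- R. Degenne, E. Garcelon, V. Perchet. Bandits with side observations: bounded vs. logarithmic regret. *UAI*, 2018.
- K. Eldowa, E. Esposito, T. Cesari, N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023.
- S. Ito. On optimal robustness to adversarial corruption in online decision problems. *NeurIPS*, 2021.
- S. Ito, T. Tsuchiya, J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. *NeurIPS*, 2022.
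- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 2018.
- T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.
- S. Masoudian, Y. Seldin. Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions. *COLT*, 2021.
- J. Mourtada, S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR*, 2019.
- J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, D. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*, 2021.
- T. Tsuchiya, S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. *NeurIPS*, 2024.
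- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Technical Lemmas

Let $F(w)=\int_0^wW^{-1}(z)\,dz$.

**Lemma 5.**

*(a) $W(x)\le x^{-2}$ and $-W'(x)=2xW(x)(W(x)+\rho)$.*

*(b) The functions $x^2W(x)$, $xW(x)$ and $|W'(x)|$ are non-increasing.*

*(c) $\phi$ is non-decreasing and subadditive, and $F\le2\phi$.*

*(d) $\phi(w)\le xw+xW(x)$ for all $x,w>0$.*

*Proof.* For $\rho>0$ we have $x^2W(x)=z/(e^z-1)$ with $z=\rho x^2$. For $\rho=0$ it equals one. Together with differentiation, this gives (a) and (b).

Since $\phi(W(x))=xW(x)$, the function $\phi$ is non-decreasing. It is subadditive because $\phi(w)/w$ decreases. By (b), $W^{-1}(z)\le\sqrt{w/z}\,W^{-1}(w)$ for $z\le w$, and integrating gives $F\le2\phi$.

For (d), if $w\ge W(x)$ then $\phi(w)\le xw$. Otherwise $\phi(w)\le\phi(W(x))=xW(x)$. ∎

**Lemma 6.** *If random distributions $w_1,\dots,w_T$ satisfy $\mathbb E\sum_t\sum_i\Delta_iw_{t,i}\le M$, then*
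$$\mathbb E\sum_{t=1}^T\sum_{i\ge1}\frac{\phi(w_{t,i})}{\sqrt t}\le17\sqrt{MH(M)}.$$

*Proof.* Fix $\theta>0$ and let $v_i=\theta\max\{\Delta_i,M/T\}$. Let $\xi_0=0$ and $\xi_i=\sqrt2\,W^{-1}(1/i)$, so that $\xi_i^2=2\int_0^i\frac{dz}{1+\rho z}$.

We have $\kappa_i\ge\log(1+\frac1{1+\rho i})\ge\frac1{2+\rho i}$. It follows that
$$\xi_i^2-\xi_{i-1}^2\le\frac2{1+\rho(i-1)}\le6\kappa_i,\qquad\xi_i^2W(\xi_i)\le\frac2{2+\rho i}\le2\kappa_i.\tag{9}$$

Set $a_i=\max\{\xi_i,\theta M/\sqrt T\}$ and $x_{t,i}=\max\{v_i\sqrt t,a_i\}$. Let $k_t$ be the largest $i\ge1$ with $v_i\sqrt t\le\xi_i$, or zero if there is none. Then
$$x_{t,i}\le v_i\sqrt t+\xi_{k_t}+\theta M/\sqrt T.$$
Apply Lemma 5(d) with $x=x_{t,i}$. Using $\sum_iw_{t,i}=1$ and $\mathbb E\sum_t\sum_{i\ge1}v_iw_{t,i}\le2\theta M$, we bound the quantity in the lemma by
$$4\theta M+\sum_t\frac{\xi_{k_t}}{\sqrt t}+\sum_{i\ge1}\sum_t\frac{x_{t,i}W(x_{t,i})}{\sqrt t}.\tag{10}$$

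For the middle term, let $d_k=1/v_k-1/v_{k+1}\ge0$, with $1/v_K=0$. If $k_t\ge i$, then $\sqrt t\le\max_{j\ge i}\xi_j/v_j\le\sum_{k\ge i}d_k\xi_k$. Summation by parts and (9) give
$$\sum_t\frac{\xi_{k_t}}{\sqrt t}\le2\sum_i(\xi_i-\xi_{i-1})\sum_{k\ge i}d_k\xi_k=2\sum_i\frac{\xi_i^2-\xi_{i-1}^2}{v_i}\le\frac{12H(M)}\theta.$$

In the last term of (10), the summand decreases in $t$. Comparing with an integral and substituting $x=v_i\sqrt t$, we get
$$\sum_t\frac{x_{t,i}W(x_{t,i})}{\sqrt t}\le\frac2{v_i}\left(a_i^2W(a_i)+\int_{a_i}^{\max\{a_i,v_i\sqrt T\}}xW(x)\,dx\right).$$
The first term in parentheses is at most $2\kappa_i$, by Lemma 5(b) and (9). The integral is at most $\log s_i$, because $xW(x)\le1/x$ and $v_i\sqrt T/a_i\le s_i$. For $\rho>0$ it is also at most
$$\int_{W^{-1}(1/i)}^\infty xW(x)\,dx=\frac12\log\Big(1+\frac1{\rho i}\Big).$$
So the integral is at most $\kappa_i$, and the last term of (10) is at most $6H(M)/\theta$.

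Altogether (10) is at most $4\theta M+18H(M)/\theta$. Minimizing over $\theta$ finishes the proof. ∎

## Appendix B. Proof of Theorem 3

#### Proof of inequality (3)

We use the standard decomposition into stability and penalty. As in Zimmert and Seldin (2021), a shift of the loss estimates removes the leading arm from the stability term.

Let $h(w)=\sum_iF(w_i)-F(1)$. With $\eta_0^{-1}=0$, define
$$\Phi_t(L)=\min_w\{\langle w,L\rangle-\eta_t^{-1}h(w)\},$$
where $w$ ranges over distributions. For $t\ge1$, the first-order conditions show that $w_t$ attains $\Phi_t(\hat L_{t-1})$, with multiplier $\mu_t$. Hence
$$\Phi_{t-1}(\hat L_{t-1})-\Phi_t(\hat L_{t-1})\le(\eta_t^{-1}-\eta_{t-1}^{-1})h(w_t).$$
Also $\Phi_0(0)=0$, and $\Phi_T(\hat L_T)\le\min_i\hat L_{T,i}$ because $h$ vanishes at the vertices. Telescoping and unbiasedness give
$$\overline{Reg}_T\le\mathbb E\sum_t\big[\mathrm{stab}_t+(\eta_t^{-1}-\eta_{t-1}^{-1})h(w_t)\big],$$
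where $\mathrm{stab}_t=\langle w_t,\hat\ell_t\rangle+\Phi_t(\hat L_{t-1})-\Phi_t(\hat L_t)$.

Fix $t$ and omit it from the notation. Let $j$ maximize $w_j$, and put $\Psi=\sum_{i\ne j}\phi(w_i)$. Then $\Psi\le\sum_{i\ne i^*}\phi(w_i)$ for every $i^*$.

*Penalty.* Lemma 5(c) gives $h(w)\le2\Psi$, so the penalty in round $t$ is at most $32\Psi/\sqrt t$.

*Stability.* Let $x_i=W^{-1}(w_i)$. Choose a shift $\zeta$, put $y_i=\hat\ell_i-\zeta$, and suppose that $x_i+\eta y_i>0$ for all $i$. Bound $\Phi_t(\hat L_t)$ from below by its Lagrangian dual at the multiplier $\mu_t+\zeta$. The derivative of $\min_{z\ge0}\{za-F(z)/\eta\}$ in $a>0$ is $W(\eta a)$, so
$$\mathrm{stab}\le\sum_i\int_0^{y_i}\big(W(x_i)-W(x_i+\eta s)\big)\,ds\le\frac\eta2\sum_iy_i^2\,\big|W'(x_i+\eta\min\{y_i,0\})\big|.\tag{11}$$
Write $\mathbb E_t$ for expectation given the past and $\ell_t$. We will use
$$|W'(x_i)|=2\phi(w_i)(w_i+\rho),\qquad\mathbb E_t[\hat\ell_i^2]\le\frac1{o_i}\le\frac2{w_i+\rho}.$$

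If $w_j<1/2$, take $\zeta=0$. Lemma 5(c) gives $\phi(w_j)\le\phi(1-w_j)\le\Psi$. Then (11) yields $\mathbb E_t[\mathrm{stab}]\le2\eta\sum_i\phi(w_i)\le4\eta\Psi$.

If $w_j\ge1/2$, take $\zeta=\hat\ell_j\le2$. Now $y_j=0$, $y_i\ge-2$, and
$$\mathbb E_t[y_i^2]\le\frac1{o_i}+2\le\frac6{w_i+\rho}.$$
Every $x\in[x_i-2\eta,x_i]$ exceeds $0.7$, because $x_i\ge W^{-1}(1)\ge\sqrt{\log2}$ and $\eta\le1/16$. Moreover $x_i\le x_j+\eta\hat L_{t-1,i}$, with $x_j\le\sqrt2$ and $\rho\hat L_{t-1,i}\le t$. Thus $\rho x\le\sqrt2+\eta t$ on this interval.

By Lemma 5(a), $\log W$ varies over the interval by at most
$$2\eta\Big(\frac2{0.7}+2\sqrt2+2\eta t\Big)<\frac34.$$
The formula for $W'$ now gives $|W'(x)|\le e^{3/2}|W'(x_i)|\le5|W'(x_i)|$. By (11), $\mathbb E_t[\mathrm{stab}]\le30\eta\Psi$.

In both cases $\mathbb E_t[\mathrm{stab}]\le2\Psi/\sqrt t$. Adding the penalty proves (3).

#### Proof of the bound under a self-bounding constraint

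Relabel the arms by rank and write $Y=\overline{Reg}_T$. By (2),
$$\mathbb E\sum_{t,i}\Delta_iw_{t,i}\le C+Y\le2\max\{M_*,Y\}.$$
Combining (3), Lemma 6 and the monotonicity of $H$ gives
$$Y\le578\sqrt{2\max\{M_*,Y\}\,H(M_*)}.$$
If $Y\le M_*$, then $Y\le578\sqrt2\,R$. Otherwise $Y\le2\cdot578^2H(M_*)\le2\cdot578^2R$. Since $Y\le T$ always holds, the theorem follows. ∎
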